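# The Comparison Law in Robust PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample complexity of KL-robust or Cressie–Read-robust classification is a dimension term times a scalar cost. The known proofs use the fact that robust zero-one risk is a function of ordinary error. We prove an upper bound of the same form for arbitrary ambiguity sets and all bounded loss classes of finite pseudo-dimension $d$. The domain is countable and the output may be a randomized predictor.

Suppose that $m$ samples let the plug-in rule estimate the excess robust risk of any one fixed randomized predictor, with mean error at most $\epsilon$ plus one tenth of that excess. Then

$$O\big(m\,(d+\log(1/\delta))\log^4(d/\epsilon)\big)$$

samples suffice for excess robust risk $O(\epsilon)$. The hypothesis is needed only at the true distribution. The ambiguity model need not be convex, and the robust risk itself need not be estimable.

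We derive first-order bounds for divergence balls combined with arbitrary adversarial perturbations, and fast rates for robust least squares over convex classes. In the worst case the product is optimal up to logarithms. Randomization cannot be avoided in general. If the plug-in rule is replaced by an arbitrary distribution-free estimator, the cost can grow quadratically, and no faster.

## 1 Introduction

A distributionally robust learner must control its risk over a set of distributions attached to an unknown nominal law. For divergence balls and zero-one loss, this risk is a monotone function of ordinary error (Hu et al., 2018). Aigner-Horev et al. (2026) used this reduction to find the Cressie–Read rates. Dewasurendra (preprint) settled the KL case, where the sample complexity at fixed radius $\rho$ is $\Theta_\rho(\epsilon^{-1}e^{\rho/\epsilon}(d+\log(1/\delta)))$.

These answers share a form. One factor is $d+\log(1/\delta)$. The other is roughly the sample size needed to separate two error rates whose robust risks differ by $\epsilon$. We ask whether this form survives when there is no scalar reduction.

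Published bounds for general losses treat particular families of ambiguity sets by uniform convergence (Duchi and Namkoong, 2021; Zhou and Liu, 2026; Birrell and Shen, 2026). That method cannot work for all ambiguity sets. Under adversarial perturbations, any two fixed classifiers are easy to compare, yet a class of VC dimension one can defeat every proper learner (Montasser et al., 2019).

Montasser (2026) and Hanneke and Shaeiri (2026) recently showed that bagging achieves the ordinary VC rate under such perturbations. Their arguments use that the robust risk is an average over examples. This already fails for a KL ball.

**Contributions.** We show that a factor $\tilde O(d+\log(1/\delta))$ takes us from comparing one fixed pair to learning the whole class.

First, we prove this for every ambiguity model on a countable domain, with randomized output (Theorem 1). The guarantee holds separately at each nominal distribution. It tolerates a multiplicative error in the comparison, so it includes fast rates.

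Second, we bound the comparison cost in several models (Table 1). One formula covers every divergence, radius and optimal risk, for bounded losses and arbitrary perturbation sets.

Third, we prove three limits. The product cannot be improved in general. Deterministic classifiers can fail on thresholds. Learning a class of dimension one can be quadratically harder than estimating each of its robust risks.

Table 1: Sufficient sample size divided by $d+\log(1/\delta)$, at fixed radius and up to logarithms. Each row allows arbitrary perturbation sets. Here $v$ is the comparator's robust risk and $k^*=k/(k-1)$.

| Reweighting | Loss | Cost |
|---|---|---|
| None | Bounded | $(v+\epsilon)/\epsilon^2$ |
| None | Square, convex class | $1/\epsilon$ |
| Cressie–Read, $v=0$ | Bounded | $\epsilon^{-k^*}$ |
| Cressie–Read | Bounded | $\epsilon^{-(k^*\vee2)}$ |
| KL | Bounded | $\epsilon^{-2}e^{O(\rho/\epsilon)}$ |
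| Weights in $[\alpha,1]$ of pseudo-dimension $d'$ | Bounded | $d'/(\alpha\epsilon)^2$ |

Several ingredients are borrowed. Building estimators from pairwise tests goes back to Le Cam (1973) and Birgé (1983), and we validate by a block tournament in the style of Lugosi and Mendelson (2020). Robust risks of small batches appear in Levy et al. (2020). We guess the comparator's behavior by enumeration, as do Hopkins et al. (2022). Counting traces on leave-out witnesses comes from the two bagging papers above. The confidence argument follows Aden-Ali et al. (2023).

The new step is a recursion on conditional averages of the bagged predictor. It converts a constant bound on the *frequency* of violations into an $O(\epsilon)$ bound on excess risk.

## 2 Problem Setup

Let $Z$ be a countable set of examples. This makes all selections below measurable, and no bound depends on the size of $Z$. Write $Qf$ for the expectation of $f$ under $Q$. The letter $C$ denotes universal constants.

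A loss class $\mathcal L\subseteq[0,1]^Z$ has pseudo-dimension at most $d\ge1$ if the sets $\{(z,t):\ell(z)\ge t\}$ have VC dimension at most $d$. For binary classification with zero-one loss, pseudo-dimension is the VC dimension of the classifiers.

Let $\mathcal C$ be the set of finite convex combinations of members of $\mathcal L$, which we call *mixtures*. A mixture is the loss of a predictor that draws a hypothesis afresh for each test example. The adversary knows the mixture but not the draw. If the loss is convex in the prediction, averaging the predictions gives a deterministic predictor that is at least as good.

An *ambiguity model* assigns to each distribution $P$ on $Z$ a nonempty set $\mathcal U(P)$ of distributions on $Z$. We assume nothing else about it. The robust risk is

$$R(f,P)=\sup_{Q\in\mathcal U(P)}Qf .$$

The learner knows $\mathcal U$ and $\mathcal L$, receives independent examples from $P$, and returns a mixture. A *block* is a sample $B\sim P^m$, with empirical distribution $P_B$.

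## 3 The Comparison Law

Fix $P$ and a comparator $\ell^*\in\mathcal L$. The excess risk of a mixture and its plug-in estimate are

$$D(f)=\big(R(f,P)-R(\ell^*,P)\big)_+,\qquad D_B(f)=\big(R(f,P_B)-R(\ell^*,P_B)\big)_+ .$$

Define the *comparison error*

$$\kappa_m(P,\ell^*)=\sup_{f\in\mathcal C}\Big\{\mathbb E_B|D_B(f)-D(f)|-\tfrac1{10}D(f)\Big\}.\tag{1}$$

The supremum is outside the expectation. Thus (1) concerns one fixed pair at a time.

**Theorem 1 (Comparison law).** *Let $\mathcal U$ be any ambiguity model on a countable set, and let $\mathcal L\subseteq[0,1]^Z$ have pseudo-dimension at most $d$. For every $m\ge1$ and $\epsilon,\delta\in(0,1/2]$, there is a learner that uses at most*

$$C\,m\,\big(d+\log(1/\delta)\big)\log^4(d/\epsilon)$$

*examples and returns $\hat f\in\mathcal C$ with the following property. For every $P$ and $\ell^*\in\mathcal L$, with probability at least $1-\delta$,*

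$$R(\hat f,P)\le R(\ell^*,P)+360\max\{\epsilon,\kappa_m(P,\ell^*)\}.$$

The learner does not need to know $\kappa_m$. Also, a term of the robust risk that is common to all losses cancels in (1), however badly it depends on $P$. So the theorem can apply when no robust risk is estimable.

**The learner.** For a large universal constant $C_0$, put

$$L=\lceil\log_{3/2}(1/\epsilon)\rceil,\qquad r=\lceil18\log(16L/\epsilon)\rceil,\qquad \sigma=\lceil8\log(4/\delta)\rceil,$$

$$T=\lceil C_0\,r\,(dL\log(d/\epsilon)+\sigma)\rceil.\tag{2}$$

1. Draw blocks $B_1,\dots,B_{3T}$. Consider every $s\in\{0,\dots,\sigma-1\}$ and every $u\in\{0,\epsilon,\dots,\lceil1/\epsilon\rceil\epsilon\}^{3T}$. For each $T$-subset $I$ of the first $2T+sr$ indices, choose $\ell_I\in\mathcal L$ with
$$R(\ell_I,P_{B_i})\le u_i\qquad\text{for all }i\in I.\tag{3}$$
Use a fixed rule that depends only on the multiset $\{(B_i,u_i):i\in I\}$, with a default member if (3) is infeasible. The candidate $f_{s,u}$ is the average of all these $\ell_I$.

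2. Let $K$ be the number of candidates, and draw $\lceil50\log(2K^2/\delta)\rceil$ fresh blocks. Give each pair of candidates one arc. Allow $f\to g$ only if $R(f,P_B)\le R(g,P_B)$ on at least half of the fresh blocks. Return a candidate of maximum out-degree.

The proof studies the vector $u$ that records the rounded risks of $\ell^*$. Let each new block choose its worst shift against the bagged average. A leave-out argument shows that a typical $\ell_I$ exceeds the comparator's risk by more than $3\epsilon$ on at most half of these shifts. That is not enough, because a violation could have size one. Making violations as rare as $\epsilon$ would cost another factor $1/\epsilon$.

Instead, we group hypotheses that are close under the mean of the chosen shifts. A group average is fixed before the new block is drawn, so (1) applies to it. The size of a violation is therefore controlled by the excess risk of that average. If the original average has large excess, then the group averages must have even larger excess.

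We repeat this inside each group. Excess risk is at most one, so it can grow for only $O(\log(1/\epsilon))$ rounds. Sauer's lemma bounds the information that all these rounds reveal about $I$. Appendices A–D contain the proof.

## 4 Divergence Balls with Perturbations

For each $z$, let $\mathcal V(z)$ be any nonempty set of distributions. The adversary first reweights $P$ and then replaces each example $z$ by a draw from some $q_z\in\mathcal V(z)$. Point masses give adversarial examples, and $\mathcal V(z)=\{\delta_z\}$ means no perturbation.

Let $\phi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $\phi(1)=0$. In this section the reweighting may be any $P'\ll P$ with $P\phi(dP'/dP)\le\rho$. Let $Q_\phi(p)$ be the supremal probability to which reweighting can inflate an event of probability $p$. Put

$$A_\phi(q)=\sup\{p\in[0,1]:Q_\phi(p)\le q\}.$$

**Theorem 2 (First-order bound).** *In this model, let $v=R(\ell^*,P)$ and $\epsilon\le1/2$. Suppose that*

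$$\Lambda=\sup_{\epsilon\le q\le v+\epsilon}\frac{q^2}{\epsilon^2A_\phi(q)}<\infty.$$

*Then $\kappa_m(P,\ell^*)\le7\epsilon$ whenever $m\ge C\Lambda\log\Lambda$. Hence $\tilde O(\Lambda(d+\log(1/\delta)))$ examples give a mixture with excess robust risk $O(\epsilon)$, uniformly in $\phi$, $\rho$ and $\mathcal V$. The suppressed factors are logarithmic in $\Lambda$ and $d/\epsilon$.*

Without reweighting, $A_\phi(q)=\min(q,1)$. For a Cressie–Read ball, Hölder's inequality gives $A_\phi(q)\ge c_{k,\rho}q^{k^*}$ for $q\le1$. For KL, $A_\phi(q)\ge e^{-1}qe^{-\rho/q}$ for $q<1$ (Dewasurendra, Lemma 2). These give the corresponding rows of Table 1. A similar supremum over scales occurs in the single-function estimation bounds of Li (2026).

## 5 Fast Rates and Structured Shifts

The multiplicative slack in (1) allows learning to be cheaper than risk estimation.

**Theorem 3 (Robust least squares).** *Allow arbitrary perturbations and no reweighting. Let $\mathcal L$ be the square-loss class of a convex set of $[0,1]$-valued predictors, with labels in $[0,1]$. If $\ell^*$ minimizes $R(\cdot,P)$ over $\mathcal L$, then $\kappa_m(P,\ell^*)\le20/m$. Hence $\tilde O((d+\log(1/\delta))/\epsilon)$ examples give a deterministic predictor with excess robust risk at most $\epsilon$.*

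Estimating the risk of even one predictor can require order $\epsilon^{-2}$ examples here.

The next model includes structured covariate shifts. Its robust risk need not be convex or concave in $P$.

**Proposition 4 (Structured reweighting).** *Let $\mathcal W\subseteq[\alpha,1]^Z$ have pseudo-dimension at most $d'$, where $\alpha>0$ and $d'\ge1$. Allow reweighting by a density $w/Pw$ with $w\in\mathcal W$, followed by arbitrary perturbations. Then $\kappa_m\le C\alpha^{-1}\sqrt{d'/m}$ for all $P$ and $\ell^*$.*

## 6 Sharpness of the Law

**Proposition 5 (The product is necessary).** *Take the model of Section 4 without perturbations, and a binary class of VC dimension $d$ with at least three members. For sufficiently small $\epsilon$ and $\delta$, realizable learning to robust risk $\epsilon$ requires $\Omega((d+\log(1/\delta))/A_\phi(2\epsilon))$ examples, even with randomized predictors.*

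For the constraint $dP'/dP\le1/\alpha$, we have $A_\phi(q)=\alpha q$ when $q<1$. The bounds in Theorem 2 and Proposition 5 then agree up to logarithms. Since $\alpha$ is free, the product in Theorem 1 cannot be improved by more than logarithmic factors in general.

Next we ask whether a better estimator can take the place of the plug-in rule. Call $(\mathcal U,\mathcal L)$ *$(k,\epsilon)$-estimable* if each $f\in\mathcal C$ has a $k$-sample estimator of $R(f,P)$ with mean absolute error at most $\epsilon$ under every $P$.

**Theorem 6 (Quadratic gap).**

*(a) If $(\mathcal U,\mathcal L)$ is $(k,\epsilon)$-estimable, then $\kappa_{k^2}\le6\epsilon$ for all $P$ and $\ell^*$.*

*(b) For each $N$, there are a model and a class of pseudo-dimension one that are $(\lceil C\sqrt N/\epsilon^2\rceil,\epsilon)$-estimable for every $\epsilon\le1/2$, with the following property. Returning a mixture of excess risk below $1/2$, with probability at least $1/2$ under every $P$, requires at least $N/8-1$ examples.*

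Finally, the output in Theorem 1 cannot always be a deterministic classifier.

**Theorem 7 (Randomization is necessary).** *There is a perturbation model for thresholds on the integers such that $\kappa_m\le m^{-1/2}$ for all $P$ and $\ell^*$. In this model, every learner that outputs a deterministic classifier, proper or improper, has worst-case expected excess robust risk at least $1/4$ at every sample size.*

## 7 Discussion and Limitations

The factorization found for KL and Cressie–Read balls persists, as an upper bound, without a scalar reduction or uniform convergence. To obtain a learning guarantee for a new ambiguity model, it is enough to bound a first moment for one fixed pair of predictors.

The generality has costs. The constant in front of $\kappa_m$ enters the exponent for KL, so we do not recover the sharp exponent $\rho/\epsilon$ of Dewasurendra. For adversarially robust binary classification, Hanneke and Shaeiri (2026) need neither our logarithms nor randomized predictions.

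Our lower bounds are worst-case statements, and a particular problem may be easier than (1) suggests. The comparator belongs to $\mathcal L$, while (1) ranges over mixtures. The learner is not computationally efficient. We do not know whether pseudo-dimension can be replaced by fat-shattering dimension with the same linear dependence.

## A Traces and Conditional Averages

The *trace* of $\ell$ on a finite set $X$ is the vector $(\lfloor\ell(z)/\epsilon\rfloor)_{z\in X}$.

**Lemma 8.** *The class $\mathcal L$ has at most $(2k/\epsilon)^d$ traces on $k\ge1$ points. For each distribution $Q$, there is a set $X(Q)$ of at most $k_0=\lceil Cd/\epsilon^2\rceil$ points such that $Q|\ell-\ell'|\le2\epsilon$ whenever $\ell,\ell'\in\mathcal L$ have the same trace on $X(Q)$.*

*Proof.* A trace is determined by the indicators $\mathbf 1\{\ell(z)\ge j\epsilon\}$ for $1\le j\le1/\epsilon$. Sauer's lemma gives at most $(k/\epsilon+1)^d$ possibilities.

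A $[0,1]$-valued class of pseudo-dimension $d$ has Rademacher complexity at most $C\sqrt{d/k}$ on any $k$ points (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). By symmetrization and contraction, the expected uniform deviation of the functions $|\ell-\ell'|$ has the same order. Let $X(Q)$ be a sample of size $k_0$ on which this deviation is at most $\epsilon$. Equal traces imply an empirical mean of at most $\epsilon$. □

Throughout Appendices A–D, fix $P$ and $\ell^*$. Put

$$\bar\epsilon=\max\{\epsilon,\kappa_m(P,\ell^*)\},\qquad u(B)=\epsilon\lceil R(\ell^*,P_B)/\epsilon\rceil .$$

We analyze the choice $u_i=u(B_i)$. Then $\ell^*$ is feasible in (3), so every $\ell_I$ satisfies (3).

For a multiset $S$ of at least $T$ blocks, let $\mu_S$ be the law of $\ell_I$ for a uniform $T$-subset $I$. We build nested partitions $\Pi_0,\dots,\Pi_L$ of $\mathcal L$, starting from $\Pi_0=\{\mathcal L\}$. For each cell $G\in\Pi_t$, proceed as follows.

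- Let $f_G=\mathbb E_{\ell\sim\mu_S}[\ell\mid\ell\in G]$. If $\mu_S(G)=0$, use any member of $G$.
- For each possible block $B$, choose $Q_{G,B}\in\mathcal U(P_B)$ with $Q_{G,B}f_G\ge R(f_G,P_B)-\epsilon$.
- Put $\bar Q_G=\mathbb E_BQ_{G,B}$. Split $G$ according to traces on $X(\bar Q_G)$ to obtain its children in $\Pi_{t+1}$.

All choices use fixed rules that ignore the order of $S$. They may depend on $P$, since they belong only to the analysis.

Let $G_t(\ell)$ be the cell of $\Pi_t$ that contains $\ell$. A block $B$ *rejects $\ell$ at level $t$* if

$$Q_{G_t(\ell),B}\,\ell>u(B)+2\epsilon .$$

Let $V_t(\ell)$ be the probability that a fresh block does so. Call $S$ *good* if

$$\mu_S\{\ell:V_t(\ell)>1/2\}\le\epsilon\qquad\text{for every }t<L .$$

## B Contraction of Excess Risk

**Lemma 9.** *If $S$ is good, then the mean of $\mu_S$ has excess $D$ at most $31\bar\epsilon$.*

*Proof.* Put $\theta_t=\mathbb E_{\ell\sim\mu_S}D(f_{G_t(\ell)})$. We must bound $\theta_0$. Fix $t<L$, abbreviate $G=G_t(\ell)$ and $G'=G_{t+1}(\ell)$, and set

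$$W(\ell,B)=\big(Q_{G,B}\ell-R(\ell^*,P_B)\big)_+ .$$

By (1), $\tfrac9{10}D(f_G)\le\bar\epsilon+\mathbb E_BD_B(f_G)$. The choice of $Q_{G,B}$ and Jensen's inequality give $D_B(f_G)\le\epsilon+\mathbb E_\ell[W\mid\ell\in G]$. Therefore

$$\tfrac9{10}\theta_t\le2\bar\epsilon+\mathbb E_{\ell,B}W.\tag{4}$$

If $B$ does not reject $\ell$ at level $t$, then $W\le3\epsilon$. In every case, $Q_{G,B}f_{G'}\le R(f_{G'},P_B)$. Hence $W\le D(f_{G'})+\xi$, where

$$\xi=|D_B(f_{G'})-D(f_{G'})|+Q_{G,B}|\ell-f_{G'}| .$$

The mixture $f_{G'}$ does not depend on $B$, so (1) bounds the mean of the first term. The second term has mean $\bar Q_G|\ell-f_{G'}|$. This is at most $2\epsilon$, because $f_{G'}$ averages functions with the same trace as $\ell$ on $X(\bar Q_G)$. Thus

$$\mathbb E_B\xi\le3\bar\epsilon+\tfrac1{10}D(f_{G'}).$$

Combining the two bounds on $W$ gives

$$\mathbb E_BW\le6\bar\epsilon+\big(V_t(\ell)+\tfrac1{10}\big)D(f_{G'}).$$

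Since $S$ is good and $D\le1$, averaging over $\ell$ yields $\mathbb E_{\ell,B}W\le7\bar\epsilon+\tfrac35\theta_{t+1}$. With (4), this gives

$$\theta_t\le10\bar\epsilon+\tfrac23\theta_{t+1}.$$

Finally $\theta_L\le1$, so $\theta_0\le30\bar\epsilon+(2/3)^L\le31\bar\epsilon$. □

## C The Leave-Out Bound

**Lemma 10.** *Fix blocks $B_1,\dots,B_N$ with $2T+r\le N\le3T$, and a level $t<L$. Let $J$ be a uniform $r$-subset of the indices, and let $I$ be a uniform $T$-subset of its complement. Define rejection using $S=\{B_i:i\notin J\}$. Then*

$$\Pr\big(\text{at least }r/3\text{ blocks indexed by }J\text{ reject }\ell_I\text{ at level }t\big)\le2e^{-r/18}.$$

*Proof.* There are at most $N^r$ choices of $J$, each with its own partitions $\Pi_j^J$. Let $\Sigma_j$ be their common refinement at level $j$.

A cell $H\in\Sigma_j$ lies in exactly one cell of each $\Pi_j^J$. Its subdivision in $\Sigma_{j+1}$ is therefore determined by traces on at most $N^rk_0$ points. These points may depend on $H$.

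At level $t$, subdivide once more. If $H\in\Sigma_t$ lies in $G^J\in\Pi_t^J$, split it by traces on the union of the sets $X(Q^J_{G^J,B_i})$, over all $J$ and $i\in J$. This uses at most $rN^rk_0$ points. Call the resulting partition $\Sigma$. It does not depend on the realized $I$ or $J$.

There are at most $L$ rounds of subdivision, so Lemma 8 gives

$$\log|\Sigma|\le dL\log(2rN^rk_0/\epsilon)\le dLr\log(6Tk_0/\epsilon)\le T/24.\tag{5}$$

For the last step, note that $a\log(bT)\le T$ whenever $T\ge2a\log(2ab)$. Take $a=24dLr$ and $b=6k_0/\epsilon$. Then $\log(2ab)\le C\log(d/\epsilon)$, so (2) suffices.

For $H\in\Sigma$, define

$$F(H)=\{i\le N:R(\ell,P_{B_i})>u(B_i)\text{ for every }\ell\in H\}.$$

Let $H_I$ be the cell containing $\ell_I$. By (3), $I$ is disjoint from $F(H_I)$. If $i\in J$ and $B_i$ rejects $\ell_I$, the last subdivision ensures that the rejecting distribution gives every member of $H_I$ loss above $u(B_i)$. Hence $i\in F(H_I)$.

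Marginally, $I$ is a uniform $T$-subset of all $N$ indices. It misses a fixed set of size above $N/12$ with probability at most $e^{-T/12}$. By (5) and a union bound,

$$\Pr\big(|F(H_I)|>N/12\big)\le e^{-T/24}\le e^{-r/18}.$$

Given $I$, the set $J$ is uniform among the remaining $N-T\ge N/2$ indices. If $|F(H_I)|\le N/12$, at most one sixth of those indices lie in $F(H_I)$. Hoeffding's inequality for sampling without replacement then bounds the probability of $|J\cap F(H_I)|\ge r/3$ by $e^{-r/18}$. □

**Lemma 11.** *Let $S_s$ consist of the first $2T+sr$ blocks. With probability at least $1-\delta/2$, one of $S_0,\dots,S_{\sigma-1}$ is good.*

*Proof.* Test $S_s$ with the next $r$ blocks. Set $Y_s=1$ if, at some level $t<L$, the hypotheses rejected by at least $r/3$ of these blocks have $\mu_{S_s}$-mass above $\epsilon/2$. Otherwise set $Y_s=0$.

Condition on the multiset $S_{s+1}$ and all later blocks. This determines $Y_{s+1},\dots,Y_{\sigma-1}$, and the $r$ test blocks form a uniform subset of $S_{s+1}$. Lemma 10 and Markov's inequality bound the conditional mean of $Y_s$ by $4Le^{-r/18}/\epsilon\le1/4$. The Azuma–Hoeffding inequality in reverse time gives

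$$\Pr\Big(\sum_sY_s\ge\sigma/2\Big)\le e^{-\sigma/8}.$$

Now condition on the ordered blocks of $S_s$, and suppose that $S_s$ is not good. At some level, hypotheses of total mass above $\epsilon$ have $V_t>1/2$. Each is rejected by fewer than $r/3$ test blocks with probability at most $e^{-r/18}\le1/8$. By Markov's inequality, with probability at least $3/4$, at most half of this mass escapes. In that case $Y_s=1$.

Thus $Y'_s=\max\{Y_s,\mathbf 1\{S_s\text{ is good}\}\}$ has conditional mean at least $3/4$ in forward time, and

$$\Pr\Big(\sum_sY'_s\le\sigma/2\Big)\le e^{-\sigma/8}.$$

If no $S_s$ is good, then $Y_s=Y_s'$ for all $s$, so one of the two displayed events occurs. Their total probability is at most $\delta/2$. □

## D Validation

*Proof of Theorem 1.* By Lemmas 9 and 11, with probability at least $1-\delta/2$, some candidate has $D\le31\bar\epsilon$. Condition on the first stage.

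For a fixed candidate $f$, (1) and Markov's inequality give

$$|D_B(f)-D(f)|\le5\bar\epsilon+D(f)/2$$

with probability at least $4/5$. Suppose that $D(f)>3D(g)+20\bar\epsilon$. With probability at least $3/5$, the displayed bound holds for both candidates. Then $D_B(f)>D_B(g)$, and so $R(f,P_B)>R(g,P_B)$.

By Hoeffding's inequality and a union bound over pairs, with probability at least $1-\delta/2$ every arc $f\to g$ satisfies

$$D(f)\le3D(g)+20\bar\epsilon.$$

A vertex of maximum out-degree reaches every other vertex in at most two steps. Otherwise, an unreached vertex would beat it and all its out-neighbors. Consequently

$$D(\hat f)\le9\cdot31\bar\epsilon+80\bar\epsilon<360\bar\epsilon.$$

There are at most $\sigma(2/\epsilon)^{3T}$ candidates. The total number of blocks is therefore $O(T\log(1/\epsilon))$, and (2) gives the stated sample size. □

## E Comparison Errors in the Examples

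Write $f^\sharp(z)=\sup_{q\in\mathcal V(z)}qf$. Perturbations are chosen separately at each $z$. So $R(f,P)$ is the supremum of $P'f^\sharp$ over the allowed reweightings $P'$.

*Proof of Theorem 2.* Let $\Psi$ consist of the functions $\psi(p)=\int_0^pw$, where $w\ge0$ is nonincreasing on $(0,1)$, $\int w=1$, and $\int\phi(w)\le\rho$. We use the standard representation (cf. Kusuoka, 2001)

$$R(f,P)=\sup_{\psi\in\Psi}\int_0^1\psi\big(P(f^\sharp>t)\big)\,dt.\tag{6}$$

To verify it, note that conditioning a density on the value of $f^\sharp$ preserves the objective and cannot increase the divergence. We may therefore replace $f^\sharp$ by its decreasing rearrangement on $(0,1)$. Rearranging the density in decreasing order can only increase the objective. The layer-cake formula then gives (6). The same argument for indicators shows that $\psi\le Q_\phi$.

Fix $f$. The relative VC inequality for half-lines (Boucheron et al., 2005, Theorem 5.1) gives the following with probability at least $1-1/m$. For every $t$, the numbers $p=P(f^\sharp>t)$ and $p'=P_B(f^\sharp>t)$ satisfy

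$$|p-p'|\le\sqrt{\gamma\bar p},\qquad \bar p=\max(p,p'),\qquad \gamma=C\log m/m.$$

Our assumption on $m$ ensures $\gamma\le1/(400\Lambda)$ and $m\ge1/\epsilon$.

Fix $\psi$. Put $y=\psi(\bar p)$, $x=|\psi(p)-\psi(p')|$, and $a=\epsilon/(20(v+\epsilon))$. We claim that

$$x\le\epsilon+ay.\tag{7}$$

This is clear if $y\le\epsilon$. Otherwise, concavity and $\psi(0)=0$ give $x\le y\sqrt{\gamma/\bar p}$. For any $q\in[\epsilon,v+\epsilon]$ with $q<y$, we have $\bar p\ge A_\phi(q)$. Hence $\sqrt{\gamma/\bar p}\le\epsilon/(20q)$. The supremum of these $q$ is $\min(y,v+\epsilon)$, which proves (7).

Since $y\le\psi(p)+x$ and $a\le1/20$, it follows that $x\le2\epsilon+2a\psi(p)$. By (6) and $R(f,P)\le v+D(f)$,

$$|R(f,P_B)-R(f,P)|\le2\epsilon+2aR(f,P)\le2.1\epsilon+D(f)/10.$$

Apply this to $f$ and to $\ell^*$, and add the two failure probabilities. We obtain $\kappa_m\le4.2\epsilon+2/m\le7\epsilon$. □

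*Proof of Theorem 3.* Write $\ell_h$ for the loss of $h$, with $\ell^*=\ell_{h^*}$ and $v=R(\ell^*,P)$. Every mixture is pointwise at least the loss of its mean predictor, which belongs to the class. So every mixture has robust risk at least $v$.

Given $f=\sum_ja_j\ell_{h_j}$, put $g=\sum_ja_j\ell_{(h_j+h^*)/2}$. Let $s=\sqrt{f^\sharp}$ and $s_*=\sqrt{(\ell^*)^\sharp}$. The triangle inequality in $L_2(a\otimes q)$, for each $q\in\mathcal V(z)$, gives $\sqrt{g^\sharp}\le(s+s_*)/2$. Therefore

$$v\le Pg^\sharp\le v+\tfrac12D(f)-\tfrac14P(s-s_*)^2.$$

It follows that $P(s^2-s_*^2)^2\le4P(s-s_*)^2\le8D(f)$. Hence

$$\mathbb E_B|D_B(f)-D(f)|\le\sqrt{8D(f)/m}\le D(f)/10+20/m.$$

Apply Theorem 1 and return the mean predictor. □

*Proof of Proposition 4.* For every $w\in\mathcal W$,

$$\left|\frac{P_B(wf^\sharp)}{P_Bw}-\frac{P(wf^\sharp)}{Pw}\right|\le\frac{|(P_B-P)(wf^\sharp)|+|(P_B-P)w|}{\alpha}.$$

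The function $f^\sharp$ is fixed and bounded by one. Symmetrization and contraction bound the expected supremum of the numerator by $C\sqrt{d'/m}$. Apply this to $f$ and $\ell^*$. □

## F Lower Bounds

*Proof of Proposition 5.* The majority vote of a randomized binary classifier has at most twice its loss at every example. Robust risk $\epsilon$ therefore yields a deterministic classifier with robust risk at most $2\epsilon$. Its nominal error is at most $A_\phi(2\epsilon)$. Ordinary realizable learning at small accuracy $a$ requires $\Omega((d+\log(1/\delta))/a)$ examples (see Hanneke, 2016). □

*Proof of Theorem 6.* For (a), let $\tau$ be the estimator for $f$. Draw $B\sim P^{k^2}$, and form $B'$ by sampling $k$ of its positions with replacement. Estimability under $P_B$ gives $\mathbb E|\tau(B')-R(f,P_B)|\le\epsilon$.

The positions are distinct with probability at least $1/2$, independently of $B$. Conditional on this event, the last expectation is at most $2\epsilon$, and $B'\sim P^k$. Thus $\mathbb E|R(f,P_B)-R(f,P)|\le3\epsilon$. Apply this to $f$ and $\ell^*$.

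For (b), the Gilbert–Varshamov bound gives $\mathcal S\subseteq\{-1,1\}^N$ of size at least $e^{N/8}$, with pairwise distances at least $N/4$. Let $Z$ consist of $[N]\times\{-1,1\}$, a point $z_0$, and a point $z_s$ for each $s\in\mathcal S$. Let $P_s$ be uniform on the graph $\Gamma_s$ of $s$, and define

$$b_s(P)=\big(1-8N\|P-P_s\|_2^2\big)_+ .$$

Since $N\|P_s-P_{s'}\|_2^2\ge1/2$ for $s\ne s'$, at most one $b_s(P)$ is positive. Let $\mathcal U(P)$ contain only the distribution that puts mass $b_s(P)$ on each $z_s$ and the remainder on $z_0$. The losses $\ell_s=1-\mathbf 1_{\{z_s\}}$ have pseudo-dimension one, and

$$R\Big(\sum_sa_s\ell_s,P\Big)=1-\sum_sa_sb_s(P).\tag{8}$$

Under $P_s$, excess below $1/2$ requires $a_s>1/2$, which identifies $s$. Given the sampled coordinates, $n$ examples have at most $2^n$ possible label sequences. For uniform $s$, identification succeeds with probability at most $2^n/|\mathcal S|$. This proves the lower bound.

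By (8), it remains to estimate one $b_s(P)$. With $x=N\|P\|_2^2$,

$$b_s(P)=\Big(1-8\big(\min(x,2)-2P(\Gamma_s)+1\big)\Big)_+.\tag{9}$$

Take $k\ge\max(2,\sqrt N)$ examples and put $\eta^2=\sqrt N/k$. The empirical frequency estimates $P(\Gamma_s)$ with mean error at most $\eta$.

Following Goldreich and Ron (2000), let $\hat x$ be $N$ times the fraction of sample pairs that coincide. It is unbiased for $x$. The variance formula for a U-statistic and $\sum_zP(z)^3\le\|P\|_2^3$ give

$$\operatorname{Var}(\hat x)\le4x^{3/2}\sqrt N/k+4xN/k^2\le4\eta^2(x^{3/2}+x).$$

If $x\le4$, then $\mathbb E|\hat x-x|\le7\eta$. If $x>4$, Chebyshev's inequality gives $\Pr(\hat x<2)\le12\eta^2$. In both cases $\min(\hat x,2)$ has mean error $O(\eta)$. Substituting the two estimates into (9) completes the proof. □

*Proof of Theorem 7.* We adapt the hidden-subset construction of Montasser et al. (2019). Consider the classifiers that predict $+1$ exactly on $x\ge j$, for positive integers $j$.

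For each $k$, reserve $2k$ negative integers, called sources. Also reserve consecutive positive integers $v_0,\dots,v_M$, where $M=\binom{2k}{k}$. Use disjoint points for different $k$. List the $k$-subsets of the sources as $E_1,\dots,E_M$.

A source example $(x,-1)$ may be left alone or replaced by any of the following:

- the example $(v_0,-1)$ or the example $(v_M,+1)$;
- a fair mixture of $(v_0,-1)$ and $(v_0,+1)$;
- a fair mixture of $(v_{j-1},+1)$ and $(v_j,-1)$, for any $j$ with $x\notin E_j$.

Other examples are not perturbed. The robust risk is the mean of the bounded function $f^\sharp$, so $\kappa_m\le m^{-1/2}$.

Let $P_j$ be uniform on $E_j\times\{-1\}$. The threshold at $v_j$ has robust risk $1/2$ under $P_j$. A deterministic classifier $g$ has robust risk one unless $g(v_0)=-1$ and $g(v_M)=+1$. In the remaining case, it changes from $-1$ to $+1$ across some edge $(v_{j'-1},v_{j'})$. In either case there is an index $j'$, determined by $g$, for which its excess is at least $|E_j\setminus E_{j'}|/(2k)$.

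Choose $j$ uniformly. After $n$ observations, each unseen source belongs to $E_j$ with conditional probability at most $1/2$. Hence $\mathbb E|E_j\cap E_{j'}|\le n+k/2$, and the expected excess is at least $1/4-n/(2k)$. Let $k\to\infty$. □

## References

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. In *FOCS*.

Aigner-Horev, E., Rosenberg, D., and Weiss, R. (2026). The sample complexity of distributionally robust PAC learning under Cressie–Read divergences. arXiv:2608.04686.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 65:181–237.

Birrell, J. and Shen, X. (2026). Statistical guarantees for distributionally robust optimization with optimal transport and OT-regularized divergences. arXiv:2603.27871.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375.

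Dewasurendra, P. The exponential KL boundary in robust PAC learning. Preprint.

Duchi, J. C. and Namkoong, H. (2021). Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 49(3):1378–1406.

Goldreich, O. and Ron, D. (2000). On testing expansion in bounded-degree graphs. ECCC TR00-020.

Hanneke, S. (2016). The optimal sample complexity of PAC learning. *JMLR*, 17(38):1–15.

Hanneke, S. and Shaeiri, A. (2026). Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.

Hopkins, M., Kane, D. M., Lovett, S., and Mahajan, G. (2022). Realizable learning is all you need. In *COLT*.

Hu, W., Niu, G., Sato, I., and Sugiyama, M. (2018). Does distributionally robust supervised learning give robust classifiers? In *ICML*.

Kusuoka, S. (2001). On law invariant coherent risk measures. *Advances in Mathematical Economics*, 3:83–95.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1(1):38–53.

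Levy, D., Carmon, Y., Duchi, J. C., and Sidford, A. (2020). Large-scale methods for distributionally robust optimization. In *NeurIPS*.

Li, Y. (2026). Sample average approximation for distributionally robust optimization with φ-divergences. arXiv:2604.10855.

Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society*, 22(3):925–965.

Montasser, O. (2026). Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.

Montasser, O., Hanneke, S., and Srebro, N. (2019). VC classes are adversarially robustly learnable, but only improperly. In *COLT*.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhou, Z. and Liu, W. (2026). Rademacher complexity for distributionally robust learning. In *AAAI*.
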